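# Two Interventions Can Make Randomized Greedy Permutation Search Superexponentially Slower

Claude

*Autonomous unpublished manuscript*

## Abstract

The IGSP algorithm of Wang, Solus, Yang and Uhler learns a causal DAG by a greedy search over permutations, and it uses interventional data to prune and to guide this search. We show that the interventional data can make the search much slower, even when every conditional independence test is answered correctly. Suppose that ties in the depth-first search are broken uniformly at random. On an oriented star with $p$ nodes, the search finishes after $O(p^4)$ expected steps when given observational data alone. Given also two particular multi-node interventions and a random starting permutation, it takes $(p!)^{\Omega(1)}$ steps with probability at least $0.9-o(1)$. This matches exhaustive enumeration up to the constant in the exponent. From a worst-case start, the same lower bound holds on a tree of maximum degree three with one multi-node intervention. Finally, on forests of stars, intervening on every node raises the required search depth from at most three to $\Theta(p)$ for most starting permutations, however ties are broken.

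## 1 Introduction

Large perturbation screens in genomics [1] call for causal inference algorithms that use interventional data and scale to many variables. Wang, Solus, Yang and Uhler [2] addressed this need with *Interventional Greedy SP* (IGSP), which they proved to be consistent under the faithfulness assumption. Like its observational predecessor Greedy SP [3], IGSP reverses covered arrows in a directed acyclic graph (DAG) until it finds a sparser one. It uses the interventions in two ways. Reversals that are not *$\mathcal I$-covered* are discarded, and reversals that are *$\mathcal I$-contradicting* are tried first.

Since fewer reversals remain at each step, [2] counts interventional data as a benefit for the search as well as for identifiability. This suggests strengthening the consistency theorem to an efficiency guarantee. For example, IGSP might run in polynomial time on sparse DAGs, or at least never be much slower than Greedy SP.

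The purpose of this paper is to show that both statements fail when ties are broken uniformly at random. In our examples the true DAG is a forest that is identifiable from observational data. The pruning rule removes the short route to a sparser DAG, and the priority rule keeps undoing progress along the routes that remain. As a result, IGSP visits $(p!)^{\Omega(1)}$ DAGs. The pruning rule alone also defeats the usual remedy of bounding the search depth, and this holds for every way of breaking ties.

Section 2 reviews earlier work and Section 3 defines the algorithms. Section 4 presents the examples and the lower bounds, and Section 5 discusses their scope. All proofs are given in the Appendix.

## 2 Related Work

The sparsest permutation algorithm [4] examines all $p!$ orderings of the variables. Greedy SP [3] replaces this enumeration with a local search, whose consistency rests on Chickering's proof of Meek's conjecture [5]. For practical use, [3] suggests a search depth of four together with restarts. IGSP [2] extends Greedy SP to the interventional setting of [6]. Later algorithms treat general interventions [7], unknown targets [8] and larger moves [9]. They use different rules, and we make no claim about them.

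The known hardness results do not apply to our examples. The NP-hardness theorem of [10] uses distributions with hidden variables. The lower bounds of [11, 12] on the number of independence tests are exponential in the size of the largest undirected clique of the true essential graph, whereas our essential graphs have no undirected edges. For DAGs of bounded degree, polynomially many tests or score evaluations suffice [13, 14].

Two earlier observations are closer to ours. It is noted in [3] that a sparse DAG can have an exponentially large Markov equivalence class. Bernstein and Tetali [15] showed that a random walk by arrow reversals can mix exponentially slowly within such a class. Neither fact bounds the time that a greedy search needs to find a sparser DAG. Indeed, Greedy SP meets very large classes on our stars and leaves them quickly. We are not aware of an earlier superpolynomial lower bound for IGSP on identifiable trees, or of an earlier proof that interventions can slow it down.

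Our analysis uses the comparison method for random walks on groups [16], the counting argument of Kővári, Sós and Turán [17], and Hoeffding's inequality for sampling with and without replacement [18].

## 3 Preliminaries

**DAG models and interventions.** Let $\mathcal G$ be a DAG on $p$ nodes, and let $\mathcal I=\{I_1=\emptyset,I_2,\dots,I_K\}$ be a family of targets. The DAG $\mathcal G^k$ is obtained from $\mathcal G$ by deleting all arrows into $I_k$. We assume that the $k$th distribution $\mathbb P^k$ is Markov and faithful to $\mathcal G^k$, as is the case for generic linear Gaussian models. We also assume that conditional independence queries are answered exactly. For fixed $p$, this is the large-sample limit under consistent tests.

**Minimal I-MAPs.** For a permutation $\pi$, the *minimal I-MAP* $\mathcal G_\pi$ contains $i\to j$ if $i$ precedes $j$ and the two are dependent in $\mathbb P^1$ given the other predecessors of $j$. Using $\mathbb P^k$ in place of $\mathbb P^1$ defines $(\mathcal G^k)_\pi$.

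An arrow $i\to j$ is *covered* if $\mathrm{Pa}(j)=\mathrm{Pa}(i)\cup\{i\}$. In that case $i$ is the last parent of $j$, so a DAG has fewer than $p$ covered arrows. A *reversal* turns a covered arrow around, takes a linear extension $\tau$ of the result, and moves to $\mathcal G_\tau$. This never adds an adjacency. The choice of $\tau$ is immaterial, because each node keeps the unique minimal subset of its parents that screens it off from its other parents. We call a reversal an *exit* if it lowers the number of arrows.

**Pruning and priority.** Let $\mathcal I_{i\setminus j}=\{k: i\in I_k,\ j\notin I_k\}$. The following notions are Definitions 4.2 and 4.3 of [2]. A covered arrow $i\to j$ of $\mathcal G_\pi$ is *$\mathcal I$-covered* if it is absent from $(\mathcal G^k)_\pi$ for every $k\in\mathcal I_{i\setminus j}$. An arrow $i\to j$ is *$\mathcal I$-contradicting* if:

- (a) $\mathcal I_{i\setminus j}\cup\mathcal I_{j\setminus i}\neq\emptyset$;
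- (b) $i$ and $j$ are marginally independent in $\mathbb P^k$ for every $k\in\mathcal I_{i\setminus j}$;
- (c) either $\mathcal I_{j\setminus i}=\emptyset$, or $i$ and $j$ are marginally dependent in $\mathbb P^k$ for some $k\in\mathcal I_{j\setminus i}$.

**The search.** Algorithm 2 of [2] leaves open the order among reversals of equal priority. We choose uniformly at random.

> **Algorithm 1: Randomized IGSP**
>
> *Input:* targets $\mathcal I$ and a starting permutation $\pi$. The first root is $\mathcal G_\pi$.
>
> 1. Begin a *round*, that is, a depth-first search from the root.
> 2. At the current I-MAP, list the $\mathcal I$-covered reversals that lead to unvisited I-MAPs. If some of them are $\mathcal I$-contradicting, keep only those. Perform a uniformly random reversal from the list, or backtrack if the list is empty.
> 3. After an exit, make the new I-MAP the root and go to step 1. Otherwise repeat step 2.
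> 4. If a round ends without an exit, return an I-MAP of that round with the fewest $\mathcal I$-contradicting arrows.

For $\mathcal I=\{\emptyset\}$ this is *randomized Greedy SP*. The *cost* of a run is the number of distinct I-MAPs that it visits, which is at most $p!$. Our results also hold for the *eager* variant, which takes an $\mathcal I$-covered exit whenever the current I-MAP has one.

A *run of depth $D$* repeatedly replaces the root by a sparser I-MAP that is reachable by at most $D$ $\mathcal I$-covered reversals, and stops when there is none. Here the choices may be made in any way, even with knowledge of $\mathcal G$.

## 4 Lower Bounds for Permutation-Based Search with Interventions

A *star of order $n\ge2$* has a hub $h$, $n$ parents $a\to h$ and $n$ children $h\to b$. Let $\mathcal G_{n,r}$ be the disjoint union of $r$ such stars, so that $p=r(2n+1)$. This DAG has no covered arrow, and it is the only member of its Markov equivalence class. Write $A$, $H$ and $B$ for its sets of parents, hubs and children, and put
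$$\mathcal I^\circ=\{\emptyset,\ A\cup H,\ A\cup B\}.$$

**Theorem 4.1.** *There are absolute constants $c,C,n_0>0$ such that the following holds for the true DAG $\mathcal G_{n,r}$, for all $n\ge n_0$ and $r\geq1$.*

*(i) From every starting permutation, randomized Greedy SP returns $\mathcal G_{n,r}$ at expected cost at most $Cp^4$.*

*(ii) From a uniformly random starting permutation, randomized IGSP with targets $\mathcal I^\circ$ has cost at least $n^{cn}$ with probability at least $1-10^{-r}-n^{-cn}$.*

For fixed $r$, the cost in (ii) is $(p!)^{\Omega(1)}$, which is optimal up to the constant in the exponent. For $r=n$, the cost is $2^{\Omega(\sqrt p\log p)}$ except with probability $2^{-\Omega(\sqrt p)}$. In that case polynomially many independent restarts do not help.

To see the mechanism, consider one star and the permutation
$$b\,b\cdots b\ \ a\,a\cdots a\ \ h,$$
whose minimal I-MAP is complete. Greedy SP can exit at once by reversing $a\to h$, but the target $A\cup B$ forbids this reversal. IGSP must therefore carry a child across all the parents, or a parent across all the children.

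Every step of this kind creates an arrow $a\to b$, which agrees with the true causal order. However, the target $A\cup H$ cuts the path from $a$ to $b$, so this arrow is labeled $\mathcal I$-contradicting. It cannot be turned back immediately, because the previous I-MAP has been visited. But the next move is usually an exchange of two parents or two children, and after that the priority rule undoes all progress. The main work in the proof is to show that the growing set of visited I-MAPs does not change this behavior for $n^{cn}$ steps.

The large degree of the hub is not essential if we may choose the start. For $n\geq2$ a power of two, define $\mathcal T_n$ as follows. Take a complete binary tree with a set $A$ of $n$ leaves, directed towards its root $h$. Take a second one with a set $B$ of $n$ leaves, directed away from its root $g$. Join them by $h\to g$. This tree has $p=4n-2$ nodes and maximum degree three, and it is also alone in its equivalence class.

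**Theorem 4.2.** *Let the true DAG be $\mathcal T_n$, and let the targets be either*
$$\{\emptyset,\ A\cup\{g\}\}\qquad\text{or}\qquad\{\emptyset\}\cup\{\{a,g\}:a\in A\}.$$
*There is an absolute constant $c>0$ such that, for all large $n$ and a suitable starting permutation, randomized IGSP has cost at least $(p!)^c$ with probability at least $1-(p!)^{-c}$.*

Thus a single intervention suffices, and so do targets of size two. The proof also shows that breadth-first search from the same start has cost at least $2^{n/2}$.

The last result concerns bounded depth. It uses only the pruning rule. It applies to the single target $A$, to all single-node interventions, and to the family of all $2^p$ targets.

**Theorem 4.3.** *Let the true DAG be $\mathcal G_{n,r}$ with $n\ge2$.*

*(i) For $\mathcal I=\{\emptyset\}$, every run of depth $3$ reaches $\mathcal G_{n,r}$. For arbitrary $\mathcal I$, every run of depth $n+1$ does.*

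*(ii) Suppose that each $a\in A$ lies in a target that omits its hub, and let $D\le n/24$. Then the fraction of starting permutations from which some run of depth $D$ reaches $\mathcal G_{n,r}$ is at most $e^{-r/72}$.*

Taking $r=360$ shows that depth $\Theta(p)$ is necessary and sufficient for more than 99% of all starts. Taking $n=24D$ shows that a fixed depth $D$ can require $e^{\Omega(p/D)}$ random restarts.

## 5 Discussion

Our results leave the consistency of IGSP intact, but they limit how far it can be strengthened. With random tie-breaking, the trivial bound $p!$ on its cost cannot be improved to $(p!)^{o(1)}$, even on trees of degree three. No depth bound $o(p)$ preserves consistency on all forests, even when every intervention is available.

The two rules fail for different reasons. The priority rule is designed for true adjacencies, and it can mislabel an arrow that stands for a longer path. The pruning rule correctly protects the arrow $a\to h$, but reversing this arrow temporarily is the fastest way to remove false ones. On $\mathcal G_{n,r}$, both problems are avoided by using the interventions only after the observational search has ended.

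Theorems 4.1 and 4.2 are asymptotic, and their constants are not optimized. They also depend on how ties are broken: from the permutation displayed in Section 4, a rule that keeps moving the same child to the right exits after $n+1$ reversals. Finally, both theorems use targets with at least two nodes. Whether single-node targets can cause a superpolynomial slowdown remains open.

# Appendix

## A Minimal I-MAPs of a Star

A minimal I-MAP of a disjoint union is the union of the minimal I-MAPs of its components, so we consider one star. The letters $a$ and $b$ denote arbitrary members of $A$ and $B$. By $d$-separation, a node with predecessor set $S$ has the following parents in $\mathcal G_\pi$:
$$
\mathrm{Pa}(h)=S,\qquad
\mathrm{Pa}(b)=\begin{cases}\{h\}&h\in S,\\ S&h\notin S,\end{cases}\qquad
\mathrm{Pa}(a)=\begin{cases}\{h\}\cup(S\cap A)&h\in S,\\ \emptyset&S\subseteq A,\\ S&\text{otherwise.}\end{cases}
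$$
Let $P$ be the word formed by the nodes before $h$, and let $F$ be its longest prefix contained in $A$. Let $L$ be the word formed by the members of $A$ after $h$. The I-MAP is the true star exactly when $F$ consists of all $n$ parents and $P=F$.

**Lemma A.1.** *The covered arrows of $\mathcal G_\pi$ are:*

- *$x\to y$ for consecutive letters of the word $Ph$, unless $x\in F$ and $|F|\ge2$;*
- *$x\to y$ for consecutive letters of $L$;*
- *the arrow from $h$ to the first letter of $L$, if $P\subseteq A$;*
- *all arrows $h\to b$, if $P$ is empty.*

*The exits are the reversals of the following covered arrows:*

- *(E1) $x\to h$, when $|P|\ge2$;*
- *(E2) $b\to a$, when $b$ directly follows $F$ and $F$ is nonempty;*
- *(E3) $h\to a$, when $P$ is nonempty.*

*Proof.* We compare each node $y$ with its last parent. The nodes of $F$ have no parents. Any other letter $y$ of $Ph$ has all its predecessors as parents. The arrow from the preceding letter $x$ is therefore covered exactly when $x$ has the same property, and this fails only if $x\in F$ and $|F|\ge2$.

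The first letter of $L$ has parents $\{h\}\cup(P\cap A)$, and each later letter adds the previous one. A child after $h$ has the single parent $h$. Since $\mathrm{Pa}(h)=P$, this gives the first list.

Children after $h$ can be placed anywhere after $h$ without changing the I-MAP. Hence every reversal is an exchange of neighbors in a suitable permutation, and we can apply the parent formulas again. In (E1), a parent $x$ loses its adjacencies to $P\cap B\neq\emptyset$, while a child $x$ loses those to $P\setminus\{x\}$. In (E2) and (E3), the node $a$ loses its adjacencies to $F$. All other listed exchanges preserve the skeleton. $\square$

**Lemma A.2.** *For the targets $\mathcal I^\circ$, covered arrows of the following types are labeled as shown.*

| Arrow | $\mathcal I$-covered | $\mathcal I$-contradicting |
|---|---|---|
| $a\to a'$ or $b\to b'$ | yes | no |
| $a\to b$ | yes | yes |
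| $b\to a$ | yes | no |
| $a\to h$ | no | no |
| $b\to h$ | yes | yes |

*Proof.* No target separates two parents or two children. The only target that separates $a$ from $b$ is $A\cup H$, which contains $a$ and makes it an isolated node. The only target that contains a leaf and omits $h$ is $A\cup B$, which preserves $a\to h$ and isolates $b$. Finally, $A\cup H$ preserves $h\to b$, so condition (c) holds for $b\to h$. $\square$

## B A Trap for Depth-First Search

Let $A'$, $B'$ and $L$ be disjoint sets of nodes with $|A'|,|B'|\ge s+2$. A *state* consists of an ordering $w$ of $A'\cup B'$ and an ordering of $L$. Its *height* is the number of pairs $(a,b)\in A'\times B'$ with $a$ before $b$. At height at most $s$, the word $w$ begins with two members of $B'$ and ends with a member of $A'$.

An exchange of neighbors $ab\mapsto ba$ is a *descent*, and $ba\mapsto ab$ is an *ascent*. The *signature* of a state is the triple of orderings that it induces on $A'$, $B'$ and $L$. Ascents and descents preserve the signature.

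**Definition B.1.** A *trap of order $s$* identifies the states of height at most $s$ with distinct minimal I-MAPs of one connected component of the true DAG, all with the same number of arrows. We require that at each state of height less than $s$:

- the $\mathcal I$-covered reversals in this component are exactly the exchanges of neighbors in $w$ or in $L$;
- the $\mathcal I$-contradicting ones among them are exactly the descents.

**Lemma B.2.** *There are absolute constants $c,s_0>0$ with the following property. Suppose that, at some stopping time of Algorithm 1 or its eager variant, a component is at height zero in a trap of order $s\ge s_0$. Suppose also that all states of the trap visited so far have the same signature. Then, with conditional probability at least $1-s^{-cs}$, the run has cost at least $s^{cs}$.*

The other components may be arbitrary. We need three tools for the proof.

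**The graph of signatures.** The signatures form the Cayley graph $\Gamma$ of a product of three symmetric groups, generated by adjacent transpositions. Let $N$ be the number of generators, so that $N\ge2s$. The distance between two signatures is the number of pairs that they order differently. Each generator changes this distance by one, and at distance $d$ at most $d$ generators decrease it.

In particular, two vertices have at most two common neighbors. The degrees in a subgraph on $V$ vertices therefore satisfy $\sum_v d_v(d_v-1)\le2V^2$. By convexity,
$$\text{any $V$ vertices of $\Gamma$ span $O(V^{3/2})$ edges.}\tag{1}$$

**A tail bound.** Consider a finite sequence of events whose conditional probabilities given the past always sum to at most $\Lambda$. Let $X$ be the number of these events that occur. For $\theta\ge1$, successive conditioning gives $\mathbb E\,\theta^X\le e^{(\theta-1)\Lambda}$. Taking $\theta=q/\Lambda$ yields
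$$\Pr(X\ge q)\le(e\Lambda/q)^q\qquad\text{for }q\ge\Lambda.\tag{2}$$

**Simple random walk.** The third tool shows that a walk on $\Gamma$ spreads out long before it mixes.

**Lemma B.3.** *For large $N$, a simple random walk on $\Gamma$ with at least $N^{5/4}/2$ steps ends at any given vertex with probability at most $N^{-N/100}$.*

*Proof.* Let $j$ be the largest even integer not exceeding $N^{5/4}/2$. The largest transition probability does not increase with time. At time $j$ it is the return probability $p_j$, by the Cauchy–Schwarz inequality. So it suffices to bound $p_j$.

Let $R_g$ be translation by the generator $g$. Put $\Delta=\sum_g(\mathrm{Id}-R_g)$ and $\theta=j/N$. Then $\operatorname{tr}(e^{-\theta\Delta})/|\Gamma|$ is the return probability after a Poisson number of steps with mean $j$. This number equals $j$ with probability at least $1/(e\sqrt j)$, so
$$p_j\le e\sqrt j\,\operatorname{tr}(e^{-\theta\Delta})/|\Gamma|.$$

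Each $\mathrm{Id}-R_g$ is positive semidefinite. Deleting generators can therefore only lower the eigenvalues of $\Delta$ and increase this trace. One of the three sets has at least $N/3$ elements. In it, choose $\lfloor N/(3\ell)\rfloor$ disjoint blocks of $\ell=\lfloor N^{1/25}\rfloor$ consecutive positions, and keep only the generators inside the blocks. The continuous-time walks on these blocks are independent.

Let $\Delta_\ell$ be the operator for one block. Every permutation $\gamma$ of the block is a product of at most $\ell^2$ generators. Hence every function $f$ of mean zero satisfies
$$2\|f\|^2=\mathbb E_\gamma\|f-R_\gamma f\|^2\le\ell^4\max_g\|f-R_gf\|^2\le2\ell^4\langle f,\Delta_\ell f\rangle.$$
Thus the spectral gap is at least $\ell^{-4}$, and the return probability of a block is at most $1/\ell!+e^{-\theta/\ell^4}$. This is at most $2/\ell!$ for large $N$, because $\theta/\ell^4\ge N^{0.09}/3$. We conclude that
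$$p_j\le e\sqrt j\,(2/\ell!)^{\lfloor N/(3\ell)\rfloor}=N^{-(1+o(1))N/75}.\qquad\square$$

*Proof of Lemma B.2.* Throughout, $s$ and hence $N$ are large.

**Step 1: Rejection sampling.** Consider a state of height less than $s$ with $k$ possible ascents. Its word has $k$ runs of each letter type, so its height is at least $k(k-1)/2$. Hence $k\le Q:=\lceil2\sqrt N\rceil$. Call a generator *usable* if the two nodes that it exchanges are neighbors in $w$ or in $L$. At most $2Q$ generators are unusable, and at height zero all are usable.

Whenever no $\mathcal I$-contradicting reversal is listed in step 2 of the algorithm, we realize its random choice as follows. We draw uniformly from the $N$ generators, $Q$ further symbols, and the listed reversals in other components. The $i$th symbol names the $i$th ascent from the left, if there is one. We accept the draw if it names a listed reversal, and otherwise we draw again.

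Draws of a generator or a symbol are called *proposals*. They can be read from an infinite sequence of independent uniform variables on a set of size $N+Q$. Let $\sigma_t$ be the signature after $t$ proposals.

A proposal is *good* if it is a usable generator leading to a signature not seen before, and *bad* otherwise. A good proposal is always accepted. All descents that follow it lead to unvisited I-MAPs and have priority, so the height is zero when the next proposal is drawn. We assume nothing about which bad proposals are accepted. For this reason, moves and exits in other components do not affect the argument.

Let $M=\lceil N^{5/4}\rceil$. Let $\tau$ be the first $t$ at which one of the following occurs:

- (F1) the height reaches $s$;
- (F2) $\sigma_t$ has at least $N/2$ distinct neighbors among $\sigma_0,\dots,\sigma_t$;
- (F3) $\sigma_t$ is equal or adjacent to some $\sigma_u$ with $u\le t-M$.

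We stop the process at $\tau$. At a time $t<\tau$, at least $N/2-2Q$ generators are good. Hence the search does not backtrack, and
$$\Pr(\text{proposal $t+1$ is good}\mid\text{past})\ge1/3\qquad\text{on }\{t<\tau\}.\tag{3}$$
We now fix $t$ and bound $\Pr(\tau=t)$.

**Step 2: Failure by (F1).** The height is zero at time $0$ and after each good proposal. So, starting from some time $u<t$, there are $s$ ascent symbols with no good proposal before the last of them. By (3), the probability that an ascent symbol appears before the next good proposal is at most
$$\sum_{i\ge0}(2/3)^i\,Q/N=3Q/N.$$
This case therefore has probability at most $t(3Q/N)^s\le tN^{-s/3}$.

**Step 3: Failure by (F2) without (F3).** Let $u$ be the first time at which a neighbor of $\gamma=\sigma_t$ was visited. Then $u>t-M$. There are at most $M$ choices for $u$ and, given the past at time $u$, there are $N$ choices for $\gamma$. Fix these.

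Call a proposal *inward* if the current signature has distance one or two from $\gamma$ and the proposal is a generator that decreases this distance. Each proposal is inward with conditional probability at most $2/N$. There is an inward proposal between any two visits to distinct neighbors of $\gamma$. Hence at least $N/2-1$ of the $M$ proposals after time $u$ are inward. By (2) with $\Lambda=2M/N$, and a union bound over $u$ and $\gamma$, this case has probability at most $N^{-N/5}$.

**Step 4: Failure by (F3).** Condition on the past at time $t-M$, and consider the window of proposals $t-M+1,\dots,t$. Put
$$\delta=1/800,\qquad q_1=\lceil\delta N\rceil,\qquad q_2=\lceil\delta N\ln N\rceil.$$
A *burst* is a maximal run of bad proposals in the window. We show that there are few bursts and few bad proposals, and then compare the signature with a simple random walk.

Let $t-M<u<\min(t,\tau)$, and suppose that proposal $u$ is good. The next proposal is drawn at height zero, so it is bad with probability $(d_u+Q)/(N+Q)$, where $d_u$ counts the neighbors of $\sigma_u$ seen earlier. Since (F3) has not occurred, these neighbors were all visited after time $t-2M$. Each such $\sigma_u$ is new, so the sum of the $d_u$ counts distinct edges among at most $2M$ vertices. By (1), the conditional probabilities sum to at most
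$$O(M^{3/2}/N+MQ/N)=O(N^{7/8}).$$
Every burst except possibly the first follows a good proposal in the window. By (2), the probability that $\tau\ge t$ and there are more than $q_1$ bursts is at most $N^{-\delta N/9}$.

Next, suppose that $\tau\ge t$ and that there are at most $q_1$ bursts but at least $q_2$ bad proposals. Among the proposals that directly follow the first $q_2-1$ bad ones, at most $q_1$ are good. By (3) and Hoeffding's inequality, this has probability at most $e^{-(q_2-1)/18}\le N^{-\delta N/19}$.

In the remaining case, let $J$ be the set of times in the window at which a generator is accepted. It contains all good times, so $|J|\ge M-q_2\ge M/2$. It is determined by the endpoints of the bursts and a subset of the bad times. Hence $J$ belongs to a fixed family of at most
$$(M+1)^{2q_1}\,2^{q_2}\le N^{4\delta N}=N^{N/200}$$
sets, each of size at least $M/2$.

The signature $\sigma_t$ is obtained from $\sigma_{t-M}$ by applying the proposals indexed by $J$. Under (F3), it lies in a set $Y$ of at most $(t+1)(N+1)$ vertices, and $Y$ is known at time $t-M$. Now fix a member $J$ of the family. Given only that the proposals indexed by $J$ are generators, they are independent uniform generators. By Lemma B.3, they lead into $Y$ with probability at most $|Y|N^{-N/100}$. A union bound over the family gives $(t+1)(N+1)N^{-N/200}$.

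**Step 5: Conclusion.** Since $N\ge2s$, Steps 2–4 give $\Pr(\tau=t)\le(t+1)N^{-c_1s}$ for an absolute constant $c_1>0$. For $T=\lfloor N^{c_1s/3}\rfloor$, it follows that
$$\Pr(\tau\le T)\le4N^{-c_1s/3}.$$
If $\tau>T$, then the signatures $\sigma_0,\sigma_M,\sigma_{2M},\dots$ up to time $T$ are distinct, because (F3) has not occurred. The cost is then at least $T/M$. The lemma follows with $c=c_1/4$. $\square$

## C Proof of Theorem 4.1

**Part (i).** Call a star *special* if $|P|\le1$. By Lemma A.1, this property is preserved by every reversal that is not an exit. A star that is neither special nor correct has an exit: (E1) if $P$ contains a child, and (E3) otherwise. If such a star is present, the round ends with probability at least $1/p$ at each newly visited I-MAP. There are at most $p^2$ rounds, so rounds of this kind have total expected cost at most $p^3$.

Now suppose that all incorrect stars are special, and fix one of them. Group the I-MAPs of the round by the ordering of the parents of this star and the I-MAPs of all other stars. Each group has at most $n+2$ members, since $P$ is empty, a single child, or the first parent. From any member, a final segment of the sequence
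$$P=b\ \longrightarrow\ P=\emptyset\ \longrightarrow\ P=a\ \longrightarrow\ \text{exit (E3)}\tag{4}$$
ends the round, and it stays in the group until the exit.

When the search first enters a group, all its other members are unvisited. So the round ends within three more moves with probability at least $p^{-3}$, and its expected cost is at most $(n+2)p^3$. All special I-MAPs of a star have the same number of arrows, so there are at most $r$ such rounds. Their total expected cost is $O(p^4)$.

Every incorrect I-MAP thus has a reachable exit, and the true DAG has no covered arrow. Hence the search returns $\mathcal G_{n,r}$.

**Part (ii).** Call a star *mixed* if, in the starting permutation, each half of its word $P$ contains at least $n/50$ parents and $n/50$ children. The length $|P|$ is uniform on $\{0,\dots,2n\}$, so $|P|\ge n/10$ with probability $0.95-o(1)$. Given such a length, Hoeffding's inequality for sampling without replacement shows that the star is mixed with probability $1-o(1)$. The orderings of different stars are independent. For large $n$, some star is therefore mixed with probability at least $1-10^{-r}$.

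Fix a mixed star. Mark the children in the first half of $P$ and the parents in the second half. We follow the search until the first time at which this star has no arrow that is both $\mathcal I$-covered and $\mathcal I$-contradicting. We claim that, until then, the following hold:

- all marked children precede all marked parents, which precede $h$;
- the star changes only by exchanges $ab\mapsto ba$ in $P$, by exits $b\to h$, and, in the eager variant, by exits (E2).

We argue by induction. Each listed move either lowers the number of arrows, or preserves it and lowers the number of pairs in $P$ with a parent before a child. By Lemmas A.1 and A.2, the prioritized reversals of the star are among these moves, so they lead to unvisited I-MAPs. The search therefore makes a prioritized move or an eager exit, which proves the second statement.

A marked child is never the last letter of $P$, so it does not pass $h$. An exit (E2) moves a parent that has only one child before it, and such a parent is unmarked. This proves the first statement.

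When this phase ends, $P$ does not end in a child. It has no factor $ab$, except possibly where the $a$ ends $F$ and $|F|\ge2$. Thus $P$ consists of $F$, then a block $B'$ of children, then a block $A'$ of parents, with $|F|\ne1$. The two blocks contain the marked nodes, so both have size at least $s+2$, where $s=\lfloor n/50\rfloor-2$.

Keep $F$ fixed and vary the ordering $w$ of $A'\cup B'$ and the ordering of $L$. At height at most $s$, the word $w$ begins with two children and ends with a parent. By Lemma A.1, the covered arrows then join consecutive letters of $wh$ or of $L$. The only exit among them is the final arrow $a\to h$, which is not $\mathcal I$-covered. Both $w$ and $L$ are cliques, so distinct states give distinct I-MAPs. By Lemma A.2, these states form a trap of order $s$.

Since its last exit, the star has changed only by descents. Hence all visited states of the trap have the same signature, and Lemma B.2 completes the proof. $\square$

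## D Proof of Theorem 4.2

Consider permutations of the form $w\,h\,z$. Here $w$ is an ordering of $A\cup B$ that begins with a member of $B$, and $z$ is a fixed ordering of the remaining nodes by increasing distance from $h$. We start with all of $B$ before all of $A$.

The path between two leaves is active given any set of other leaves, unless both ends lie in $A$. In that case it has one collider, and the first letter of $w$ is a descendant of this collider. The path from a leaf to $h$ is also active given the other leaves. Hence the I-MAP is complete on $wh$. The parent sets of the nodes in $z$ do not depend on $w$.

We claim that no arrow $i\to v$ with $v$ in $z$ is covered. Suppose otherwise, and write $v^+$ for the neighbor of $v$ towards $h$ in the tree. Then $v^+\in\mathrm{Pa}(v)$ and $i$ is the last parent of $v$. So $i$ is an internal node no farther from $h$ than $v$, and the active path from $v$ to $i$ begins with $v^+$. Either this path ends there, or $v^+$ is a collider on it. This leaves three cases.

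- If $i=v^+=h$, then $A\cup B\subseteq\mathrm{Pa}(i)$, but $h$ separates $v$ from $A$ or from $B$.
- If $i=v^+\ne h$, then $i^+\in\mathrm{Pa}(i)$, but $i$ separates $v$ from $i^+$.
- Otherwise $i$ is the other true parent of $v^+$ in the first binary tree. The leaves that are ancestors of $i$ belong to $\mathrm{Pa}(i)$, but $i$ separates them from $v$.

In each case $\mathrm{Pa}(i)\not\subseteq\mathrm{Pa}(v)$, which proves the claim. The covered arrows therefore join consecutive letters of $wh$. Moreover, every linear extension of the I-MAP begins with $wh$.

In both families, every nonempty target deletes exactly the arrow $h\to g$. No target contains $h$ or a member of $B$, and every $a$ lies in some target. This gives the following labels.

- An arrow $a\to b$ is $\mathcal I$-covered and $\mathcal I$-contradicting.
- Arrows $b\to a$ and $b\to b'$ are $\mathcal I$-covered and not $\mathcal I$-contradicting.
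- An arrow $a\to a'$ is $\mathcal I$-covered, because after the deletion its ends are independent given any other leaves. It violates condition (a) for the first family and condition (c) for the second.
- An arrow $a\to h$ is not $\mathcal I$-covered, because the directed path from $a$ to $h$ remains active.

We thus have a trap of order $n-2$ with $A'=A$, $B'=B$ and $L=\emptyset$, and the search starts at height zero. Since $p=4n-2$, Lemma B.2 proves the theorem.

Finally, no exit occurs within $n-2$ reversals of the start. Disjoint exchanges inside $B$ give $2^{n/2}$ I-MAPs within $n/2$ reversals. This proves the remark on breadth-first search. $\square$

## E Proof of Theorem 4.3

**Part (i).** For $\mathcal I=\{\emptyset\}$, Appendix C shows that an incorrect star has an exit within three reversals.

For general $\mathcal I$, a target containing $b$ isolates $b$, and a target containing $h$ isolates all its parents. Hence all covered arrows of the forms $b\to x$ and $h\to a$ are $\mathcal I$-covered. This includes (E3) and the reversals in (4).

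In the remaining case, $|P|\ge2$ and $P$ contains a child. Move the last such child to the right, past at most $n$ parents and then past $h$. An exit occurs within $n+1$ reversals.

**Part (ii).** By the assumption on the targets, no arrow $a\to h$ is $\mathcal I$-covered. A parent that precedes its hub therefore always does so.

Let $Z_i$ be the number of pairs $(a,b)$ in the $i$th star that start in the order $b,a,h$. By the parent formulas, each such pair carries the arrow $b\to a$ until that arrow itself is reversed. So every walk to the true DAG has at least $\sum_iZ_i$ reversals.

To count the exits, assign to each star the potential
$$\varphi=|P\cap B|\cdot\mathbf 1\{|P|\ge2\}+n-\max(|F|,1),$$
which lies in $[0,2n]$. A reversal that is not an exit leaves $\varphi$ unchanged. Indeed, by Lemma A.1 it changes the set $P$ only among special I-MAPs, and it changes $|F|$ only between $0$ and $1$. An exit $b\to h$ lowers the first term and preserves $F$. The exits (E2) and (E3) enlarge a nonempty $F$ and preserve the first term. These are all the $\mathcal I$-covered exits, so a run has at most $2nr$ of them.

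A successful run of depth $D\le n/24$ therefore requires
$$\sum_{i=1}^rZ_i\le2nrD\le rn^2/12.$$
For a uniformly random start, the variables $Z_i/n^2$ are independent, lie in $[0,1]$ and have mean $1/6$. By Hoeffding's inequality, the displayed event has probability at most $e^{-2r/144}=e^{-r/72}$. $\square$
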